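\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf Stabilization and Destabilization of Hybrid Stochastic Heat Equations: the Role of the Moment Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear stochastic heat equations on a smooth bounded domain, with Dirichlet boundary conditions. The potential and the noise coefficients depend on space and are switched by a finite Markov chain that is independent of the noise. For every such domain and every $p>0$, we decide whether three rules on $p$th moment stability hold for all these equations. The rule that switching can stabilize only when some averaged equation is stable holds if and only if $p\ge1$. The rules that switching cannot destabilize stable modes, and that faster switching never raises the $p$th moment Lyapunov exponent, each hold if and only if $p$ is an integer. All three rules fail for the sample Lyapunov exponent.
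\end{abstract}

\section{Introduction}

Whether random switching makes a system more or less stable is a basic question in the theory of hybrid equations, see, e.g., Mao and Yuan \cite{my}. For partial differential equations it was taken up by Bao, Mao and Yuan \cite{bmy}. They solved the hybrid stochastic heat equation with coefficients that are constant in space. For nonnegative initial data and every $p>0$, their formula for the $p$th moment Lyapunov exponent reads
\begin{equation}\label{bmy}
\gamma_p=\sup_\mu\Big\{\sum_i\mu_i\,g_p(i)-I(\mu)\Big\}.
\end{equation}
Here $g_p(i)$ is the exponent of the $i$th mode and $I$ is the Donsker--Varadhan rate function of the chain. Three rules on $p$th moment stability can be read off from \eqref{bmy}.
\begin{enumerate}
\item[(R1)] Switching can stabilize only if some average of the modes is stable.
\item[(R2)] Switching between stable modes gives a stable system.
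\item[(R3)] Speeding up the chain never increases the exponent.
\end{enumerate}

Once the coefficients depend on space, the modes do not commute and there is no explicit solution. One would still like to know whether the rules survive, since they reduce questions on a hybrid equation to questions on equations without switching. For heat equations without noise there are results of this kind. Rule (R2) follows from the energy inequality, Hutson et al.\ \cite{hsv} compared a time-dependent potential with its average, and Liu et al.\ \cite{llpz} proved monotonicity in the frequency of a periodic potential. For first moments, (R3) is a form of the reduction principle of Karlin \cite{kar}, see also Altenberg \cite{alt}. On the other hand, Bena\"im et al.\ \cite{blmz} and Lawley et al.\ \cite{lmr} found stable matrices that are destabilized by random switching. Such matrices cannot all be normal \cite{lmr}, whereas every operator in a stochastic heat equation is self-adjoint.

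In this paper we settle the three rules for space-dependent potentials and noise, with the chain independent of the noise. On every smooth bounded domain, in every dimension, the answer is as follows. Here ``true'' means true for all equations.
\begin{center}
\begin{tabular}{l|ccc}
 & (R1) & (R2) & (R3)\\ \hline
$p=1,2,3,\dots$ & true & true & true\\
$p>1$, not an integer & true & false & false\\
$0<p<1$, and the sample exponent & false & false & false
\end{tabular}
\end{center}
Thus for all real $p\ge1$ we obtain a necessary and sufficient condition for stabilizability by switching. For every non-integer $p>1$, however large, we obtain two modes whose hybrid equation is $p$th moment stable under slow switching and under fast switching, but unstable at an intermediate rate.

The first row of the table rests on the closed equations for integer moments and on classical arguments \cite{fk}. To our knowledge the other two rows are new. The main work lies in the second, where no closed moment equation exists. For (R1) we show that moments of order $p\ge1$ are log-convex jointly in the potential and the covariance of the noise. Convexity in the potential goes back to Kingman \cite{kin}, and the derivative of our inequality at $p=1$ is related to the concavity of mutual information in Gaussian channels \cite{gsv}. For the counterexample we show that, as far as the $p$th moment is concerned, strong noise turns a space coordinate into a second Markovian environment. We then use this environment to isolate a negative binomial coefficient $\binom pk$. The same coefficients are responsible for the loss of positive definiteness under fractional Hadamard powers \cite{fh}.

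The paper is organized as follows. Section 2 introduces the exponents and states the main theorem. Section 3 proves the stabilization criterion for $p\ge1$, and Section 4 treats integer moments. Section 5 gives examples for $p<1$ and for the sample exponent. The last section deals with non-integer $p>1$.

\section{Preliminaries}

Let $\cO\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cO)$, and also of Euclidean spaces. Let $A$ be the Dirichlet Laplacian, with orthonormal eigenfunctions $-Ae_k=\lambda_ke_k$, where $\lambda_1<\lambda_2\le\cdots$ and $e_1>0$.

Let $B$ be an $m$-dimensional Brownian motion. Let $r$ be an independent irreducible Markov chain on $\mathbb S=\{1,\dots,N\}$, with generator $\Gamma=(\gamma_{ij})$ and stationary law $\pi$. We consider
\begin{equation}\label{she}
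du=[Au+\alpha_{r(t)}u]\,dt+u\,\beta_{r(t)}\cdot dB(t),\qquad u(0)=u^0,
\end{equation}
where $\alpha_i\in C(\bar\cO)$ and $\beta_i\in C(\bar\cO;\R^m)$. This equation has a unique mild solution. Throughout, $u^0\in L^2(\cO)$ is deterministic, nonnegative and nonzero. This loses nothing for stability, since a general solution is dominated by the one starting from $|u^0|$.

Let $\cP$ be the set of probability vectors on $\mathbb S$. A \emph{signal} is a measurable map $\mu:\R_+\to\cP$. With independent copies $B^i$ of $B$, we attach to it the equation
\begin{equation}\label{rel}
du=\Big[Au+\sum_i\mu_i(t)\alpha_iu\Big]dt+u\sum_i\sqrt{\mu_i(t)}\,\beta_i\cdot dB^i(t).
\end{equation}
Conditionally on $r$, Eq.\ \eqref{she} has the law of Eq.\ \eqref{rel} with $\mu(t)=\delta_{r(t)}$, and we denote this signal by $r$ too. For constant $\mu$ we call \eqref{rel} an \emph{averaged equation}. Note that it is the covariance of the noise that is averaged.

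By the Feynman--Kac formula (see, e.g., \cite{par}), the solution operator of \eqref{rel} has the kernel
\[
S_{s,t}(x,y)=\int e^{H(X)}\,W_{s,t}^{y,x}(dX).
\]
Here $W^{y,x}_{s,t}$ is the Wiener measure on paths in $\cO$ from $(s,y)$ to $(t,x)$, whose mass is the heat kernel $e^{(t-s)A}(x,y)$. The field $H$ is Gaussian, with
\begin{equation}\label{gauss}
\begin{split}
\E H(X)&=\int_s^t\sum_i\mu_i(\tau)\big(\alpha_i-\tfrac12|\beta_i|^2\big)(X_\tau)\,d\tau,\\
\mathrm{Cov}(H(X),H(X'))&=\int_s^t\sum_i\mu_i(\tau)\,\beta_i(X_\tau)\cdot\beta_i(X'_\tau)\,d\tau .
\end{split}
\end{equation}
Fix $p>0$ and put $M_{s,t}(\mu):=\E\la e_1,S_{s,t}e_1\ra^p$. The symbol $\asymp$ denotes two-sided bounds whose constants depend only on $p$, $\cO$ and the coefficients.

\begin{lemma}\label{comp}
For every signal, $M_{s,t}\asymp M_{s,\tau}M_{\tau,t}$ when $s\le\tau\le t$. For $t\ge2$,
\[
\E\Big(\int_\cO S_{0,t}(x,x)dx\Big)^p\asymp M_{0,t},\qquad
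\E\|u(t)\|^p\asymp\E\la e_1,u(t)\ra^p\asymp\la e_1,u^0\ra^pM_{0,t}.
\]
\end{lemma}

\begin{proof}
On a time interval of length at most one, $H$ has bounded mean and variance. Jensen's inequality then gives $\E(\int e^HdW)^p\asymp|W|^p$ for every measure $W$ on paths, where $|W|$ is its mass. Hence, for $f\ge0$ and $t-s\le1$,
\[
\E\la e_1,S_{s,t}f\ra^p\asymp\E\la f,S_{s,t}e_1\ra^p\asymp\la e_1,f\ra^p .
\]
By independence of increments, moving $s$ or $t$ by at most one changes $M_{s,t}$ by a bounded factor. Moreover $e^{A}(x,y)\asymp e_1(x)e_1(y)$ by \cite{ds}, so for measurable $k\ge0$,
\begin{equation}\label{rank}
\E\Big(\iint S_{s,s+1}\,k\,dxdy\Big)^p\asymp\Big(\iint e_1(x)e_1(y)k(x,y)\,dxdy\Big)^p .
\end{equation}
Apply \eqref{rank} on $[\tau,\tau+1]$ or on $[0,1]$, conditionally on the remaining noise. This gives all the claims except the upper bound for $\E\|u(t)\|^p$. For that bound, take $q=p\vee2$. The same argument gives $\E(S_{t-1,t}f(x))^q\le C\la e_1,f\ra^q$ for all $x$, and so
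\begin{equation}\label{smooth}
\E\|S_{t-1,t}f\|^p\le C\la e_1,f\ra^p,\qquad f\ge0.
\end{equation}
The proof is complete.
\end{proof}

\begin{lemma}\label{cont}
Let $W$ be a finite measure on paths over $[0,t]$, and let $Z=\int e^HdW$. Then $\E Z^p$ is a continuous function of the signal for the weak topology of $L^2([0,t];\R^N)$.
\end{lemma}

\begin{proof}
We may assume that $|W|=1$. Draw independent paths $X^1,\dots,X^n$ from $W$, and put
\begin{equation}\label{sample}
Z_n:=\frac1n\sum_{k=1}^ne^{H(X^k)}.
\end{equation}
Then $\E|Z_n-Z|^2\le C/n$, and each moment of $Z_n$ and $Z$ is bounded uniformly. So $\E Z_n^p\to\E Z^p$ uniformly in the signal. Finally, $\E Z_n^p$ is continuous by \eqref{gauss} and dominated convergence.
\end{proof}

For constant $\mu$, Lemma \ref{comp} shows that $\log M_{0,t}$ is additive in $t$ up to a bounded error. So there is a number $g_p(\mu)$ such that
\begin{equation}\label{gp}
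M_{0,t}(\mu)\asymp e^{tg_p(\mu)} .
\end{equation}
It is the $p$th moment Lyapunov exponent of the averaged equation. By Lemma \ref{cont} it is continuous on $\cP$. We write $g_p(i):=g_p(\delta_i)$.

\begin{lemma}\label{limits}
For Eq.\ \eqref{she} the limit $\gamma_p(\Gamma):=\lim_{t\to\infty}t^{-1}\log\E\|u(t)\|^p$ exists and does not depend on $u^0$ or $r(0)$. Moreover,
\[
\lim_{\omega\to0}\gamma_p(\omega\Gamma)=\max_ig_p(i),\qquad\lim_{\omega\to\infty}\gamma_p(\omega\Gamma)=g_p(\pi).
\]
\end{lemma}

\begin{proof}
Let $\E_i$ refer to $r(0)=i$. By Lemma \ref{comp} and the Markov property, $\max_i\E_iM_{0,t}(r)$ is submultiplicative and $\min_i\E_iM_{0,t}(r)$ is supermultiplicative, up to constants independent of $\Gamma$. By irreducibility they have the same growth rate. So $\gamma_p$ exists, and
\[
c\min_i\E_iM_{0,t}(r)\le e^{t\gamma_p(\Gamma)}\le C\max_i\E_iM_{0,t}(r).
\]
Replace $\Gamma$ by $\omega\Gamma$. On $[0,t]$ the signal converges weakly, in probability, to $\pi$ as $\omega\to\infty$ and to $\delta_{r(0)}$ as $\omega\to0$. Use Lemma \ref{cont} and \eqref{gp}, and let $t\to\infty$. This gives the second limit and the upper bound in the first. Restricting to paths that stay at $i$ gives $\gamma_p(\omega\Gamma)\ge g_p(i)+\omega\gamma_{ii}$, which is the lower bound.
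\end{proof}

We call an equation \emph{stable} in the $p$th moment if its exponent is negative, and \emph{unstable} if it is positive. The three rules now take the following form.
\begin{enumerate}
\item[(R1)] If $\gamma_p(\Gamma)<0$ for some $\Gamma$, then $g_p(\mu)<0$ for some $\mu\in\cP$.
\item[(R2)] If $g_p(i)<0$ for all $i$, then $\gamma_p(\Gamma)<0$ for all $\Gamma$.
\item[(R3)] For all $\Gamma$, the function $\omega\mapsto\gamma_p(\omega\Gamma)$ is nonincreasing.
\end{enumerate}

\begin{theorem}\label{main}
Fix $\cO$ and $p>0$, and consider all equations \eqref{she}, with arbitrary $N$ and $m$.
\begin{enumerate}
\item[(1)] Rule (R1) holds for all of them if and only if $p\ge1$.
\item[(2)] Each of (R2) and (R3) holds for all of them if and only if $p$ is an integer.
\item[(3)] Each rule fails for some equation if the moment exponents are replaced by the sample exponents $\limsup_{t\to\infty}t^{-1}\log\|u(t)\|$.
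\end{enumerate}
All counterexamples have two modes and $C^\infty$ coefficients.
\end{theorem}

The theorem follows from Theorems \ref{stab}, \ref{integer} and \ref{destab}, together with Examples \ref{ex1} and \ref{ex2}.

We shall use the following result of Donsker and Varadhan \cite{dv}. Let $L_t:=t^{-1}\int_0^t\delta_{r(s)}ds$. Then, for continuous $\Phi:\cP\to\R$,
\begin{equation}\label{dv}
\lim_{t\to\infty}\frac1t\log\E e^{t\Phi(L_t)}=\sup_\mu\{\Phi(\mu)-I(\mu)\},\qquad
I(\mu):=-\inf_{f>0}\sum_{i}\mu_i\frac{(\Gamma f)_i}{f_i}.
\end{equation}
Here $I\ge0$ and $I(\pi)=0$.

\section{Stabilization in the $p$th Moment for $p\ge1$}

We begin with the convexity property on which this section rests.

\begin{lemma}\label{convex}
If $p\ge1$, the function $\E Z^p$ of Lemma \ref{cont} is log-convex in the signal. In particular, $g_p$ is convex on $\cP$.
\end{lemma}

\begin{proof}
Mixtures and limits of log-convex functions are log-convex. By \eqref{gauss} and \eqref{sample}, it is therefore enough to consider $Z(h)=\sum_{k\le n}e^{h_k}$, where $h$ is a Gaussian vector with mean $a^0+\theta a$ and covariance $q^0+\theta q$, $0\le\theta\le1$. The symmetric matrix $q$ need not have a sign. Put $\Phi(\theta)=\E Z^p$. Gaussian integration by parts gives, for $0<\theta<1$,
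\[
\Phi'=\E\,\mathcal DZ^p,\qquad\Phi''=\E\,\mathcal D^2Z^p,\qquad
\mathcal D:=\sum_ka_k\partial_k+\frac12\sum_{k,l}q_{kl}\partial_k\partial_l .
\]
Fix $h$, and set
\[
\rho_k=\frac{e^{h_k}}Z,\quad v_k=a_k+\frac{q_{kk}}2,\quad\bar q_k=\sum_lq_{kl}\rho_l,\quad
q^\circ_{kl}=q_{kl}-\bar q_k-\bar q_l+\sum_j\bar q_j\rho_j .
\]
We claim that
\begin{equation}\label{hoef}
\frac{\mathcal D^2Z^p}{Z^p}-\Big(\frac{\mathcal DZ^p}{Z^p}\Big)^2
=p\,\mathrm{Var}_\rho\big(v+(p-1)\bar q\big)+\frac{p(p-1)}2\sum_{k,l}\rho_k\rho_l(q^\circ_{kl})^2 .
\end{equation}
Both sides are polynomials in $p$, so we may take $p$ to be a positive integer. Then $Z^p=\sum e^{h_{k_1}+\dots+h_{k_p}}$, and $\mathcal D$ multiplies each term by
\[
w=\sum_jv_{k_j}+\sum_{j<j'}q_{k_jk_{j'}}
=\mathrm{const}+\sum_j\big(v+(p-1)\bar q\big)_{k_j}+\sum_{j<j'}q^\circ_{k_jk_{j'}} .
\]
The left side of \eqref{hoef} is the variance of $w$ when $k_1,\dots,k_p$ are independent with law $\rho$. The terms in the last expression for $w$ are uncorrelated (this is Hoeffding's decomposition), and \eqref{hoef} follows.

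For real $p\ge1$ the right side of \eqref{hoef} is nonnegative. By the Cauchy--Schwarz inequality,
\[
\Phi''\ge\E\big[(\mathcal DZ^p)^2/Z^p\big]\ge(\Phi')^2/\Phi ,
\]
so $\Phi$ is log-convex. The convexity of $g_p$ follows from \eqref{gp}.
\end{proof}

\begin{theorem}\label{stab}
Let $p\ge1$. Eq.\ \eqref{she} has the following properties.
\begin{enumerate}
\item[(1)] For every measurable switching process $r$ independent of $B$, Markovian or not,
\begin{equation}\label{lower}
\E\|u(t)\|^p\ge c\,\la e_1,u^0\ra^p\,\E e^{tg_p(L_t)},\qquad t\ge2,
\end{equation}
where $c>0$ does not depend on $r$ or $t$.
\item[(2)] For every irreducible $\Gamma$,
\[
\gamma_p(\Gamma)\ge\sup_\mu\{g_p(\mu)-I(\mu)\}\ge g_p(\pi).
\]
\item[(3)] $\inf_\Gamma\gamma_p(\Gamma)=\min_{\mu\in\cP}g_p(\mu)$. In particular, Markovian switching can stabilize the equation in the $p$th moment if and only if some averaged equation is stable.
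\end{enumerate}
\end{theorem}

\begin{proof}
For a signal $\mu$ on $[0,t]$, put $\Psi(\mu)=\E(\int_\cO S_{0,t}(x,x)dx)^p$. This is the function of Lemma \ref{cont} for the loop measure $W=\int_\cO W^{x,x}_{0,t}dx$. So it is continuous and convex.

The loop measure is invariant under rotation of time modulo $t$. By \eqref{gauss}, $\Psi$ takes the same value on all rotations of a signal. The average of the rotations of a path $r$ is the constant signal $L_t$. Jensen's inequality therefore gives
\[
\Psi(r)\ge\Psi(L_t).
\]
Together with Lemma \ref{comp} and \eqref{gp}, this proves \eqref{lower}. Assertion (2) follows from \eqref{dv}.

Every $\mu$ with positive entries is stationary for the generator with $\gamma_{ij}=\mu_j$, $i\ne j$. Hence (3) follows from (2), Lemma \ref{limits} and the continuity of $g_p$.
\end{proof}

\begin{remark}
If $\beta_i$ does not depend on $i$, then $q=0$ in \eqref{hoef}, and Theorem \ref{stab} holds for all $p>0$.
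\end{remark}

\section{Integer Moments}

\begin{theorem}\label{integer}
Let $p$ be a positive integer and let $\Gamma$ be irreducible, not necessarily reversible.
\begin{enumerate}
\item[(1)] Formula \eqref{bmy} remains valid as an upper bound:
\[
\gamma_p(\Gamma)\le\sup_\mu\Big\{\sum_i\mu_ig_p(i)-I(\mu)\Big\}\le\max_ig_p(i).
\]
\item[(2)] The function $\omega\mapsto\gamma_p(\omega\Gamma)$ is nonincreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) On $L^2(\cO^p)$, with Dirichlet conditions, consider the self-adjoint operators
\[
\mathcal H_i=\Delta+\sum_j\alpha_i(x_j)+\sum_{j<l}\beta_i(x_j)\cdot\beta_i(x_l).
\]
Suppose that during $[0,t]$ the chain visits $i_1,\dots,i_n$ for times $t_1,\dots,t_n$. By \eqref{gauss},
\begin{equation}\label{replica}
M_{0,t}(r)=\la e_1^{\otimes p},e^{t_1\mathcal H_{i_1}}\cdots e^{t_n\mathcal H_{i_n}}e_1^{\otimes p}\ra .
\end{equation}
So $g_p(i)$ is the top eigenvalue of $\mathcal H_i$, and $M_{0,t}(r)\le\exp\int_0^tg_p(r(s))ds$. Now apply \eqref{dv}.

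(2) Let $\mathcal H=\bigoplus_i\mathcal H_i$ and $\cL=\mathcal H+\omega\Gamma$ on $L^2(\mathbb S\times\cO^p,\pi\otimes dx)$. The kernel of $e^{\cL}$ is comparable to $e_1^{\otimes p}(x)e_1^{\otimes p}(y)$. By Jentzsch's theorem, $\cL$ has an algebraically simple principal eigenvalue $\gamma$. Its right and left eigenfunctions $\varphi,\varphi^*$ are comparable to $e_1^{\otimes p}$, and we normalize them by $\la\varphi^*,\varphi\ra=1$. Averaging \eqref{replica} over $r$ shows that $\gamma=\gamma_p(\omega\Gamma)$. First-order perturbation theory gives $d\gamma/d\omega=\la\varphi^*,\Gamma\varphi\ra$.

Following Friedland and Karlin \cite{fk}, put $w=\sqrt{\varphi\varphi^*}$ and $h=\frac12\log(\varphi/\varphi^*)$. The function $h$ is bounded. The probability measure $\Pi$ with density $e^{-\gamma t}\varphi^*(a)e^{t\cL}(a,b)\varphi(b)$ has equal marginals. By Jensen's inequality,
\[
\la w,e^{t\cL}w\ra=e^{\gamma t}\int e^{h(a)-h(b)}d\Pi\ge e^{\gamma t}=\la\varphi^*,e^{t\cL}\varphi\ra .
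\]
The kernel of $e^{t\mathcal H}$ is symmetric and nonnegative, and $\varphi^*(a)\varphi(b)+\varphi^*(b)\varphi(a)\ge2w(a)w(b)$. Thus
\[
\la w,e^{t\mathcal H}w\ra\le\la\varphi^*,e^{t\mathcal H}\varphi\ra .
\]
Subtract these inequalities. Duhamel's formula gives $(e^{t\cL}-e^{t\mathcal H})f=t\omega\Gamma f+o(t)$ for each $f\in L^2$. Letting $t\to0$, we obtain $\la\varphi^*,\Gamma\varphi\ra\le\la w,\Gamma w\ra\le0$.
\end{proof}

\section{Small Moments and Sample Lyapunov Exponents}

In this section $0\le p<1$, and $p=0$ refers to the sample exponent. From now on there are two modes, and
\[
\Gamma=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.
\]
Put $\psi_k=e_k/e_1$ and $\nu_k=\lambda_k-\lambda_1$. By Hopf's lemma, $\psi_k\in C^\infty(\bar\cO)$. Write $\psi=\psi_2$, $\nu=\nu_2$ and $b=(1-p)/4$. Label the modes by $\sigma=\pm1$, take $m=1$, and for $a,c\in\R$ let
\begin{equation}\label{weak}
\alpha_\sigma=\lambda_1+\ep a\sigma\psi+\ep^2c_\sigma,\qquad
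\beta_\sigma=\sqrt{\ep(1+\sigma)}\,\psi,\qquad c_\sigma:=c+\frac{b(1+2\sigma)}\nu .
\end{equation}
In law, the averaged equations are given by the same formulae with a constant $\sigma\in[-1,1]$.

\begin{theorem}\label{expansion}
For the averaged equations, and for switching with generator $\omega\Gamma$, put respectively
\[
\kappa=c+\frac{(a^2-b)\sigma^2}\nu,\qquad\kappa=c+\frac{a^2}{\nu+2\omega}-\frac b{\nu+\omega}.
\]
Let $\ep\to0$ with $a,c,\omega$ fixed.
\begin{enumerate}
\item[(1)] If $0<p<1$, the $p$th moment exponent is $p\ep^2\kappa+o(\ep^2)$.
\item[(2)] If $p=0$, then almost surely all limit points of $t^{-1}\log\|u(t)\|$ as $t\to\infty$ lie within $o(\ep^2)$ of $\ep^2\kappa$.
\end{enumerate}
The error bounds are deterministic and uniform in $\sigma\in[-1,1]$.
\end{theorem}

\begin{proof}
We treat both cases together, with $\omega=0$ for the averaged equations. Put $X=\la e_1,u\ra$ and $\rho(f)=\la e_1f,u\ra/X$, so that $\rho$ is a probability measure. The processes
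\[
\xi_k=\rho(\psi_k),\qquad\chi_k=\rho(\psi\psi_k)-\xi_2\xi_k\qquad(k\ge2)
\]
are bounded. Write $\xi=\xi_2$ and $\chi=\chi_2$. It\^o's formula gives
\begin{align*}
dX/X&=(\ep a\sigma\xi+\ep^2c_\sigma)\,dt+\sqrt{\ep(1+\sigma)}\,\xi\,dB,\\
d\xi_k&=\big[-\nu_k\xi_k+\ep\chi_k\big(a\sigma-(1+\sigma)\xi\big)\big]dt+\sqrt{\ep(1+\sigma)}\,\chi_k\,dB .
\end{align*}
Let $\cL_0F=-\sum_k\nu_k\xi_k\partial_kF+\omega(F(-\sigma,\cdot)-F(\sigma,\cdot))$, and set
\[
F_1=\frac{a\sigma\xi}{\nu+2\omega}-b\Big(\frac1\nu+\frac\sigma{\nu+\omega}\Big)\xi^2 .
\]
Then $\cL_0F_1=-a\sigma\xi-\frac{p-1}2(1+\sigma)\xi^2$.

Let $Y=\log X+\ep F_1+\ep^2F_2$, where $F_2$ is a polynomial in $\sigma$ and finitely many $\xi_k$. Denote by $D$ the drift of $Y$ if $p=0$, and the drift of $e^{pY}$ divided by $pe^{pY}$ if $p>0$. The terms of order $\ep$ cancel, and $D=\ep^2(f+\cL_0F_2)+O(\ep^3)$, where
\begin{align*}
f={}&c_\sigma+\chi\big(a\sigma+(p-1)(1+\sigma)\xi\big)\partial_\xi F_1+\tfrac12(1+\sigma)\chi^2\partial^2_\xi F_1\\
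&+\tfrac12p\omega\big(F_1(-\sigma,\xi)-F_1(\sigma,\xi)\big)^2 .
\end{align*}

For $q>d$, the span of the $e_k$ is dense in $W^{2,q}\cap W^{1,q}_0$. This space contains $e_1\psi^2$ and embeds in $C^1(\bar\cO)$. By Hopf's lemma, $\psi^2$ is therefore a uniform limit of linear combinations of the $\psi_k$. Also $\int\psi^2e_1^2=1$ and $\int\psi_ke_1^2=0$ for $k\ge2$. So, given $\eta>0$, we can write $\chi=1-\xi^2+\sum_{k=2}^Kh_k\xi_k$ up to an error at most $\eta$.

Up to $O(\eta)$, the function $f$ is then a polynomial. Its value at $\xi_2=\dots=\xi_K=0$ is
\[
c_\sigma+\frac{a^2\sigma^2}{\nu+2\omega}-b(1+\sigma)\Big(\frac1\nu+\frac\sigma{\nu+\omega}\Big).
\]
This equals $\kappa$ when $\omega=0$. When $\omega>0$, its mean over $\sigma=\pm1$ equals $\kappa$. Every nonconstant monomial in the $\xi_k$ is an eigenfunction of $\cL_0$ with nonzero eigenvalue. If $\omega>0$, so is $\sigma$ times any monomial. Hence $F_2$ can be chosen so that
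\[
|D-\ep^2\kappa|\le C\eta\ep^2+C_\eta\ep^3 .
\]

Since $Y-\log X$ is bounded and $\eta$ is arbitrary, (1) follows from Gronwall's inequality and Lemma \ref{comp}. For $p=0$, the strong law for martingales gives (2) with $X(t)$ in place of $\|u(t)\|$. Finally, $X\le\|u\|$, while $\sup_{n+1\le t\le n+2}\|u(t)\|/X(n)$ has bounded second moment, by \eqref{smooth} and the energy estimate. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{example}\label{ex1}
Take $a=\sqrt b$ and $c=b/(12\nu)$ in \eqref{weak}. Every averaged equation has $\kappa=c>0$. The hybrid equation has $\kappa=-c$ at $\omega=\nu$, and $\kappa>0$ at $\omega=10\nu$. So for small $\ep$ all averaged equations are unstable, switching at rate $\nu$ stabilizes, and switching ten times faster does not. Rules (R1) and (R3) fail.
\end{example}

\begin{example}\label{ex2}
Take $a=0$ and $c=3b/(4\nu)$. Both modes have $\kappa=-b/(4\nu)$, while the hybrid equation with $\omega=\nu$ has $\kappa=b/(4\nu)$. Rule (R2) fails for small $\ep$.
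\end{example}

\section{Destabilization in Non-integer Moments}

For $p>1$ the mechanism of Section 5 is ruled out by Lemma \ref{convex}. Nevertheless we have the following result.

\begin{theorem}\label{destab}
Let $p>1$ be a non-integer. There exist $m\ge1$, functions $\alpha_1,\alpha_2\in C^\infty(\bar\cO)$ and $\beta_1=\beta_2\in C^\infty(\bar\cO;\R^m)$ with the following properties.
\begin{enumerate}
\item[(1)] $g_p(\mu)<0$ for all $\mu\in\cP$, and $\gamma_p(\omega\Gamma)<0$ for all sufficiently small and all sufficiently large $\omega$.
\item[(2)] $\gamma_p(\omega\Gamma)>0$ for some $\omega>0$.
\end{enumerate}
\end{theorem}

The proof needs four lemmas. The first reduces the problem to finite dimensions. The next two produce a Markovian environment from strong noise. The last one uses that $p$ is not an integer.

\begin{definition}
Let $\cY$ be a finite path graph. A \emph{path system} is an equation
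\begin{equation}\label{path}
dv_y=(J_{r(t)}v)_y\,dt+v_y\,b_y\cdot dB,\qquad y\in\cY,
\end{equation}
where the $J_i$ are symmetric tridiagonal matrices whose entries next to the diagonal are positive and independent of $i$. Its fundamental matrix is denoted by $G_{s,t}$, and $G_t:=G_{0,t}$. Its exponent is $\lim_tt^{-1}\log\max_i\E_i\|G_t\|^p$. By submultiplicativity this is also the infimum over $t>0$.
\end{definition}

The approximation of graphs by differential operators is a classical device, see, e.g., \cite{cdv}. We need it for moment exponents.

\begin{lemma}\label{transfer}
Given a path system, there are smooth coefficients $\alpha_i^\theta,\beta^\theta$ on $\bar\cO$ with the following property. As $\theta\to0$, $\theta^{-1}\gamma_p(\theta\omega\Gamma)$ tends to the exponent of the path system with generator $\omega\Gamma$, and $\theta^{-1}g_p(i)$ tends to the exponent of its $i$th mode.
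\end{lemma}

\begin{proof}
Let $\cY=\{1,\dots,n\}$. Write $J_i=J+\mathrm{diag}(a_{i,y})$, where $-\la v,Jv\ra=\sum_yc_y(v_{y+1}-v_y)^2$ and $c_y>0$.

Cut $\cO$ into consecutive connected open pieces $R_1,C_1,R_2,\dots,C_{n-1},R_n$. For this use small concentric spheres if $d\ge2$, and points if $d=1$. Let $d\varrho=e_1^2dx$. Let $k_y$ be the least value of $\int_{C_y}|\nabla f|^2d\varrho$ among functions equal to $0$ on one side of $C_y$ and to $1$ on the other. For small $\theta$, choose a smooth function $w_\theta$ such that
\[
w_\theta=1/\varrho(R_y)\ \text{ on }R_y,\qquad\theta c_y/k_y\le w_\theta\le C\ \text{ on }C_y,
\]
with $w_\theta=\theta c_y/k_y$ at the points of $C_y$ farther than $\theta$ from $\partial C_y$. Put $\phi_\theta=\sqrt{w_\theta}\,e_1$. Choose smooth functions $a_i,b$ equal to $a_{i,y},b_y$ on $R_y$, and define
\[
\alpha_i^\theta=-\Delta\phi_\theta/\phi_\theta+\theta a_i,\qquad\beta^\theta=\sqrt\theta\,b .
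\]
These are smooth on $\bar\cO$, because $w_\theta$ is locally constant near $\partial\cO$. After time is sped up by the factor $1/\theta$, the equation becomes
\begin{equation}\label{scaled}
du=[A_\theta u+a_{r(t)}u]dt+u\,b\cdot dB,\qquad A_\theta:=\theta^{-1}(A-\Delta\phi_\theta/\phi_\theta)\le0 .
\end{equation}
Define an isometry $U:\R^n\to L^2(\cO)$ by $Uv=\sum_yv_y\varrho(R_y)^{-1/2}e_11_{R_y}$.

\emph{Step 1.} We show that
\begin{equation}\label{res}
\|(1-A_\theta)^{-1}-U(1-J)^{-1}U^*\|\to0 .
\end{equation}
Let $\|F_\theta\|\le1$, and write $(1-A_\theta)^{-1}F_\theta=\phi_\theta f_\theta$. For all $g$ with $e_1g\in H_0^1$,
\begin{equation}\label{form}
\int\big(f_\theta g+\theta^{-1}\nabla f_\theta\cdot\nabla g\big)w_\theta\,d\varrho=\la F_\theta,\phi_\theta g\ra .
\end{equation}
Taking $g=f_\theta$, we see that $\int|\nabla f_\theta|^2d\varrho$ and $\int_{R_1}f_\theta^2d\varrho$ are bounded, and that $\int_{R_y}|\nabla f_\theta|^2d\varrho\to0$. Since $\lambda_2>\lambda_1$, the functions $e_1f_\theta$ are bounded in $H^1_0$. Along a subsequence they converge to some $e_1f$, weakly in $H^1_0$ and strongly in $L^2$, and $U^*F_\theta$ converges to some $z$. The function $f$ equals a constant $v_y$ on $R_y$, and $\phi_\theta f_\theta\to Uv$.

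Now let $g$ be smooth and equal to a constant $g_y$ near each $\bar R_y$. Passing to the limit in \eqref{form} gives
\[
\sum_yv_yg_y+\sum_y\frac{c_y}{k_y}\int_{C_y}\nabla f\cdot\nabla g\,d\varrho=\sum_yz_yg_y .
\]
Test functions supported in $C_y$ show that $f$ minimizes the energy there. So the integral over $C_y$ equals $k_y(v_{y+1}-v_y)(g_{y+1}-g_y)$. Thus $(1-J)v=z$, which proves \eqref{res}.

\emph{Step 2.} By \eqref{res} and the functional calculus, $\Delta_\theta(t):=\|e^{tA_\theta}-Ue^{tJ}U^*\|$ tends to zero for each $t>0$. It is bounded by $2$. Let $S_t$ be the solution operator of \eqref{scaled}, and put $D_t=S_t-UG_tU^*$. The map $U$ intertwines multiplication by $a_i$ and $b$ with the corresponding diagonal matrices. So the mild equations and Burkholder's inequality give, for $q\ge2$, $\|f\|\le1$ and $t$ in a bounded interval,
\[
\E_i\|D_tf\|^q\le C\Delta_\theta(t)^q+C\int_0^t\big(\Delta_\theta(s)^q+\E_i\|D_sf\|^q\big)ds .
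\]
By Gronwall's inequality,
\begin{equation}\label{err}
\sup_{\|f\|\le1}\E_i\|D_tf\|^q\to0\qquad(t>0).
\end{equation}
The quantity $\max_i\sup_{\|f\|\le1}\E_i\|S_tf\|^p$ is submultiplicative in $t$. Hence the upper limit of the exponents of \eqref{scaled} is at most the exponent of the path system.

\emph{Step 3.} Fix $t>0$ and $K\ge1$. Let $\underline G_t$ and $\overline G_t$ be the smallest and largest column sums of $G_t$, and let $\Omega_K=\{1/K\le\underline G_t\le\overline G_t\le K\}$. Put
\[
\ell(f)=\sum_y(U^*f)_y,\qquad\mathcal C=\{f\ge0:\|f\|\le4K^2\ell(f)\}.
\]
Let $f\in\mathcal C$. On $\Omega_K\cap\{\|D_tf\|\le\ell(f)/(2K\sqrt n)\}$ we have $\ell(S_tf)\ge\frac12\underline G_t\ell(f)$ and $\|S_tf\|\le2K\ell(f)$. In particular, $S_tf\in\mathcal C$ on this event. By \eqref{err}, uniformly in $f\in\mathcal C$,
\[
\E_i\big[\ell(S_tf)^p;\,S_tf\in\mathcal C\big]\ge\big(2^{-p}\E_i[\underline G_t^p;\Omega_K]-o(1)\big)\ell(f)^p .
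\]
Iterate this by the Markov property, then let $\theta\to0$ and $K\to\infty$. The lower limit of the exponents is at least $t^{-1}\log(2^{-p}\min_i\E_i\underline G_t^p)$. All entries of $G_1$ are positive, and $\underline G_t\ge c\|G_{1,t}\|\min_{y,y'}G_1(y,y')$. So, by irreducibility, this lower bound tends to the exponent of the path system as $t\to\infty$.

Steps 2 and 3 apply equally when $r$ is constant.
\end{proof}

Consider now a path system without switching, and fix $t>0$ and a starting vertex $y_0$. The Feynman--Kac formula defines a random measure $\cG$ on step paths $Y:[0,t]\to\cY$ with $Y_0=y_0$. For $0=t_0<\dots<t_l=t$ it satisfies
\begin{equation}\label{cyl}
\cG(Y_{t_1}=y_1,\dots,Y_{t_l}=y_l)=\prod_{j=1}^lG_{t_{j-1},t_j}(y_j,y_{j-1}).
\end{equation}
For a functional $F$ of paths, let $[F]$ be the least $C$ such that $|F|\le C$ and
\[
|F(Y)-F(Y')|\le C\int_0^t1_{\{Y_s\ne Y'_s\}}ds\qquad\text{whenever }Y_t=Y'_t .
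\]
For a probability law $P$ on paths, put
\[
\mathrm{dist}(\cG,P):=\sup_{[F]\le1}\Big|\,\E\Big|\int F\,d\cG\Big|^p-\int|F|^pdP\,\Big| .
\]
When this is small, the $p$th power can be taken inside the integral. The space variable then acts as an environment with law $P$.

\begin{lemma}\label{two}
Let $p>1$. There are constants $c_\ep>0$ for $\ep\ge0$, and $T_\ep>0$ for $\ep>0$, with the following property. Let $D\subset[0,t]$ be a union of $k$ intervals. Let $\cG^{\ep,D}$ be the path measure of
\[
dv_z=T_\ep\big[1_D(s)(\ep v_{-z}-c_\ep v_z)-1_{D^c}(s)c_0v_z\big]ds+\sqrt{T_\ep}\,zv_z\,dB,\qquad z=\pm1,
\]
with $B$ scalar. Let $P^D$ be the law of the chain with the same starting point that changes sign at rate $1_D(s)$. Then the mass of $\cG^{\ep,D}$ has $L^p$ norm at most $2^{2k+1}$, and $\mathrm{dist}(\cG^{\ep,D},P^D)\to0$ as $\ep\to0$.
\end{lemma}

\begin{proof}
Let $G_s$ be the fundamental matrix of
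\[
dv_z=(\ep v_{-z}-c_\ep v_z)ds+zv_z\,dB ,
\]
where $c_\ep$ is chosen to make the exponent zero. Then $c_0=(p-1)/2$. Monotonicity in $\ep$ and It\^o's formula for $(v_++v_-)^p$ give $c_0\le c_\ep\le c_0+\ep$.

Put $P_s(z',z)=\E G_s(z',z)^p$. By symmetry, $P_s$ has the eigenvectors $(1,1)$ and $(1,-1)$. Call the eigenvalues $h(s)$ and $f(s)$. Since $p\ge1$, we have $P_{s+s'}\ge P_sP_{s'}$ entrywise. As the exponent is zero, this gives $h\le1$. Submultiplicativity gives $\E\|G_s\|^p\ge1$. Hence
\begin{equation}\label{hb}
c\le h(s)\le1,\qquad|f(s)|\le1,
\end{equation}
where $c>0$ depends only on $p$. Each product in \eqref{cyl} therefore has $L^p$ norm at most one. Cutting $[0,t]$ at the endpoints of $D$ gives the bound on the mass.

\emph{Step 1: distinct paths have almost disjoint weights.} We claim that
\[
\kappa_\ep:=\sup_{s\ge0}\max_z\E\big[G_s(+,z)G_s(-,z)\big]^{p/2}\to0\qquad(\ep\to0).
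\]
For $\ep=0$, the product $v_+v_-$ equals $e^{-ps}$ times its initial value. Fix $T$. For $s\le T$ the expectation tends to zero uniformly, by continuity in $\ep$. For $s\ge T$, condition at time $s-T$ and use \eqref{hb}. This gives the bound $C(e^{-p^2T/2}+o(1))$. Since $T$ is arbitrary, the claim follows.

Let $X_{\mathbf z}$, $\mathbf z\in\{\pm1\}^l$, be the products in \eqref{cyl}. We allow arbitrary time lengths, and we allow $\ep$ to be replaced by $0$ in some factors. If $\mathbf z\ne\mathbf z'$, then $\E(X_{\mathbf z}X_{\mathbf z'})^{p/2}\le\kappa_\ep$. Indeed, the factors are independent, the first one where the sequences differ contributes at most $\kappa_\ep$, and the others contribute at most one. For $2^l$ real numbers,
\[
\Big|\,\Big|\sum_ja_j\Big|^p-\sum_j|a_j|^p\Big|\le C_l\max_j|a_j|^{p-1}\sum_{j\ne j'}|a_ja_{j'}|^{1/2}.
\]
H\"older's inequality now gives, whenever $|F|\le1$,
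\begin{equation}\label{disj}
\Big|\,\E\Big|\sum_{\mathbf z}F(\mathbf z)X_{\mathbf z}\Big|^p-\sum_{\mathbf z}|F(\mathbf z)|^p\,\E X_{\mathbf z}^p\Big|\le C_l\,\kappa_\ep^{1/p}.
\end{equation}
In particular, $P_{s+s'}=P_sP_{s'}+o(1)$ uniformly in $s,s'$. For each fixed $n$ we get $h(s)^n+o(1)=h(ns)\ge c$. So $h\to1$ uniformly.

\emph{Step 2: the time scale.} Fix $\ep>0$. We show that the continuous function $f$, which starts at $1$, reaches $e^{-2}$. Suppose that it does not.

The functions $v\mapsto\E(G_nv)_\pm^p$ on the closed positive quadrant are $p$-homogeneous. By \eqref{hb}, their $p$th roots are Lipschitz uniformly in $n$. So their Ces\`aro means converge along a subsequence, locally uniformly, to continuous functions $\Phi_\pm$. These satisfy
\[
\E\Phi_\pm(G_1v)=\Phi_\pm(v),\qquad\Phi_+(v)+\Phi_-(v)>0\quad(v\ne0).
\]
The ratio $R=(\Phi_+-\Phi_-)/(\Phi_++\Phi_-)$ is positive on the axis $\{v_-=0\}$ and negative on the axis $\{v_+=0\}$. At a maximum point $v^*$ of $R$, the identity above forces $R(G_1v^*)=R(v^*)$ almost surely. But for $s>0$ the process $\log(v_+/v_-)$ is a nondegenerate diffusion on $\R$. So, with positive probability, the direction of $G_1v^*$ is as close as we like to $\{v_+=0\}$. This is a contradiction.

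Let $T_\ep$ be the first time at which $f=e^{-2}$. Since $f(s+s')=f(s)f(s')+o(1)$, we get $f(sT_\ep)\to e^{-2s}$ for rational $s\ge0$. The same relation gives $f\ge-o(1)$ and $f(s+s')\le f(s)+o(1)$. So the convergence holds for all $s\ge0$. Thus $P_{sT_\ep}$ converges to the transition matrix of the chain that changes sign at rate one. For $\ep=0$, $P_s$ is the identity.

\emph{Step 3: general functionals.} Fix a partition of $[0,t]$ of mesh $\zeta$ that contains the endpoints of $D$. By \eqref{disj} and Step 2, the required convergence holds uniformly over the functionals $|F|\le1$ that depend only on the values at the partition points.

For a path $Z$, let $\hat Z_s$ be its value at the last partition point not exceeding $s$. If $[F]\le1$, Minkowski's inequality gives
\[
\Big\|\int|F(Z)-F(\hat Z)|\,d\cG^{\ep,D}\Big\|_{L^p}\le\int_0^t\big\|\cG^{\ep,D}(Z_s\ne\hat Z_s)\big\|_{L^p}ds .
\]
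The integrand is bounded. Adding $s$ to the partition shows that it converges to $P^D(Z_s\ne\hat Z_s)^{1/p}\le\zeta^{1/p}$. The norm of $F(Z)-F(\hat Z)$ in $L^p(P^D)$ is also at most $t\zeta^{1/p}$. Letting $\zeta\to0$ completes the proof.
\end{proof}

Let $\cY$ be a path graph with an end vertex $y^*$. Its \emph{double} is $\cY\times\{\pm1\}$, with the edges of both copies and one more edge joining $(y^*,+)$ to $(y^*,-)$. This is again a path graph. The \emph{simple walk} on a graph jumps to each neighbour at rate one.

\begin{lemma}\label{env}
Let $p>1$, let $\cY$ have $2^m$ vertices, and let $t,\eta>0$. There is a path system on $\cY$, without switching and with $m$ Brownian motions, such that $\mathrm{dist}(\cG,P)<\eta$ for every starting vertex. Here $P$ is the law of the simple walk.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Take a path system on $\cY$ with path measure $\cG$. On the double, let it act on the first coordinate. Let the system of Lemma \ref{two} act on the second coordinate, with a new Brownian motion and with $1_{\{y=y^*\}}$ in place of $1_D(s)$. The result is a path system. Its path measure is
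\[
\cG(dY)\,\cG^{\ep,D(Y)}(dZ),\qquad D(Y):=\{s:Y_s=y^*\}.
\]
The simple walk on the double has the law $P(dY)P^{D(Y)}(dZ)$.

Let $[F]\le1$, and put $\tilde F(Y)=\int F(Y,Z)\,\cG^{\ep,D(Y)}(dZ)$. Under $P$, the number of jumps has all exponential moments. By Lemma \ref{two} and dominated convergence, we can fix $\ep$ so that, for all such $F$,
\begin{equation}\label{first}
\Big|\int\E|\tilde F(Y)|^pP(dY)-\iint|F|^p\,P^{D(Y)}(dZ)P(dY)\Big|<\eta/2 .
\end{equation}

Next we bound $[\tilde F]$. Let $\hat\cG$ and $\hat G$ be the path measure and fundamental matrix of the system of Lemma \ref{two} with $D=[0,t]$ and with $c_\ep$ replaced by $0$. The density of $\cG^{\ep,D}$ with respect to $\hat\cG$ is
\[
1_{\{Z\text{ jumps only in }D\}}\exp\big\{-T_\ep\big(c_\ep|D|+c_0(t-|D|)\big)\big\}.
\]
The paths that jump in a set $D'$ have $\hat\cG$-mass at most $C|D'|\sup_{s\le t}\|\hat G_{s,t}\|\|\hat G_s\|$. This supremum has moments of all orders, because $\hat G_{s,t}=\hat G_t\hat G_s^{-1}$. Hence $[\tilde F]\le\Xi$, where $\E\Xi^p<\infty$ and $\Xi$ depends neither on $F$ nor on the system on $\cY$.

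Conditioning on the new Brownian motion, we obtain
\[
\Big|\,\E\Big|\int\tilde F\,d\cG\Big|^p-\int\E|\tilde F|^pdP\Big|\le\mathrm{dist}(\cG,P)\,\E\Xi^p .
\]
By the induction hypothesis, the right side can be made less than $\eta/2$. Together with \eqref{first}, this proves the lemma.
\end{proof}

Put $b_j=2^{-p}\binom pj$ for $j\ge0$. Then $\sum_j|b_j|<\infty$, and
\begin{equation}\label{binom}
\Big(\frac{1+e^{-S}}2\Big)^p=\sum_{j\ge0}b_je^{-jS},\qquad S\ge0 .
\end{equation}
If $p$ is not an integer, then $b_k<0$ for $k=\lceil p\rceil+1$. Below, $e$ denotes the first coordinate vector.

\begin{lemma}\label{jacobi}
Let $p>1$ be a non-integer. For some $m$, there are positive definite tridiagonal matrices $K_1,K_2$ of order $2^m-1$, with entries $-1$ next to the diagonal, and a diagonal matrix $V\ge0$, such that
\begin{equation}\label{neg}
\sum_{j\ge0}b_j\big\|(K_1+jV)^{-1}e-(K_2+jV)^{-1}e\big\|^2<0 .
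\end{equation}
\end{lemma}

\begin{proof}
Define $x_j\in(0,\frac12)$ by $x_j+1/x_j=3+j$. These numbers decrease strictly to $0$. By the Weierstrass theorem, there is a polynomial $w(x)=\sum_{y\ge1}w_yx^y$ such that $w(x_j^2)$ is as close as we like to $1_{\{j=k\}}$, uniformly in $j$. Since $b_k<0$, we can arrange that $\sum_jb_jw(x_j^2)^2<0$.

Let $N_1$ be the tridiagonal matrix of order $l$ with diagonal entries $3$ and neighbouring entries $-1$. Let $N_2=N_1+\ep\,\mathrm{diag}(w_y)$, where $w_y=0$ beyond the degree of $w$. We have
\[
\big((N_1+j)^{-1}e\big)_y=\frac{x_j^y-x_j^{2l+2-y}}{1-x_j^{2l+2}} ,
\]
which for fixed $y$ tends to $x_j^y$ as $l\to\infty$, uniformly in $j$. The resolvent identity gives, uniformly in $j$,
\[
d_j:=\big\la e,(N_1+j)^{-1}e-(N_2+j)^{-1}e\big\ra=\ep\sum_yw_y\big((N_1+j)^{-1}e\big)_y^2+O(\ep^2).
\]
Fix $l$ large and then $\ep$ small, so that $N_2\ge\frac12$ and $\sum_jb_jd_j^2<0$.

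For $\xi\in\R^{n+l}$, let $\xi'$ consist of the last $l$ coordinates. Define
\[
\la\xi,K_i\xi\ra=\sum_{y=1}^n(\xi_{y+1}-\xi_y)^2+\la\xi',N_i\xi'\ra,\qquad\la\xi,V\xi\ra=\|\xi'\|^2 .
\]
The solution of $(K_i+jV)\xi=e$ is given by $\xi'=(N_i+j)^{-1}e$ and $\xi_y=n+1-y+\xi'_1$ for $y\le n$. So the left side of \eqref{neg} equals $n\sum_jb_jd_j^2$ plus a finite constant independent of $n$. Take $n=2^m-1-l$ with $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{destab}]
It suffices to find a path system whose two modes have negative exponents and whose exponent is positive for some generator $\omega\Gamma$. Indeed, Lemma \ref{transfer} then gives (2) and $g_p(1),g_p(2)<0$. Lemmas \ref{convex} and \ref{limits} give the rest of (1).

\emph{Step 1: a renewal model.} Take $K_i$ and $V$ from Lemma \ref{jacobi}, and put $V(0)=0$. Let $Y$ be the simple walk on $\cY=\{0,1,\dots,2^m-1\}$, with generator $Q$, independent of $r$. Choose potentials $U_i$ on $\cY$ so that $Q+\mathrm{diag}\,U_i$ equals $-K_i$ on the nonzero vertices, and has the entry $-q_i$ at $(0,0)$. The numbers $q_i>0$ are fixed below. Put
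\[
\Theta_t=\prod\frac{1+e^{-S}}2,\qquad\mathcal W_t=\Theta_t^p\exp\int_0^tU_{r(s)}(Y_s)\,ds .
\]
The product runs over the excursions of $Y$ from $0$ back to $0$ within $[0,t]$, and $S$ is the integral of $V(Y_s)$ over the excursion.

We take Laplace transforms in time, with parameter $\lambda\ge0$, and index matrices by the initial and final modes. A stay at $0$ contributes $D^{-1}$, where $D=\lambda+\mathrm{diag}(q_i)-\omega\Gamma$. By \eqref{binom} and the Feynman--Kac formula, an excursion contributes
\[
\Sigma_{\omega,\lambda}(i,i')=\sum_jb_j\big(\lambda+K+jV-\omega\Gamma\big)^{-1}\big((i,1),(i',1)\big),\qquad K:=K_1\oplus K_2 .
\]
This matrix is symmetric. Being the transform of a positive weight, it has positive entries when $\omega>0$. The transform of $\E[\mathcal W_t;Y_t=0]$, for $Y_0=0$, is
\begin{equation}\label{renew}
\sum_{n\ge0}D^{-1}\big(\Sigma_{\omega,\lambda}D^{-1}\big)^n .
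\end{equation}

Write $\Sigma_{0,0}=\mathrm{diag}(s_1,s_2)$, so that $s_i>0$, and let $\mathbf 1=(1,1)$. The resolvents are bounded uniformly in $j$, so we may differentiate term by term. By \eqref{neg},
\[
\frac d{d\omega}\la\mathbf1,\Sigma_{\omega,0}\mathbf1\ra\Big|_{\omega=0}
=-\sum_jb_j\big\|(K_1+jV)^{-1}e-(K_2+jV)^{-1}e\big\|^2>0 .
\]
We can therefore fix $\omega>0$, then $q_i>s_i$ and $\lambda>0$, such that
\begin{equation}\label{gain}
\la\mathbf1,\Sigma_{\omega,\lambda}\mathbf1\ra>q_1+q_2+2\lambda=\la\mathbf1,D\mathbf1\ra .
\end{equation}

Without switching, \eqref{renew} converges at $\lambda=0$, since $s_i<q_i$. The incomplete excursions at the two ends contribute finite factors, because $K_i$ is positive definite. So $\int_0^\infty\E\mathcal W_t\,dt<\infty$ for each fixed mode and each starting vertex.

With switching, \eqref{gain} shows that the positive matrix $\Sigma_{\omega,\lambda}D^{-1}$ has spectral radius greater than one. So every entry of \eqref{renew} is infinite. Start $(r,Y)$ at $(1,0)$, and put
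\[
a(t)=\E[\mathcal W_t;\,r(t)=1,\,Y_t=0].
\]
Since $\lambda>0$, the function $a$ is unbounded. It is also supermultiplicative and at least $e^{-Ct}$. Hence $a(t)\to\infty$.

Consequently, for any $\eta>0$ we can fix one time $t$ such that
\begin{equation}\label{time}
a(t)>2^p,\qquad\E\mathcal W_t<\eta\ \text{ for both fixed modes and all starting vertices.}
\end{equation}

\emph{Step 2: the path system.} Take a system on $\cY$ from Lemma \ref{env}, with path measure $\cG$. Let it act, with the same noise, on both halves of the double of $\cY$ at $y^*=0$. For $\Lambda>0$, add to the equation for $v_{y,z}$ the drift
\[
\Lambda1_{\{y=0\}}(v_{y,-z}-v_{y,z})+\Big(\frac1pU_{r(t)}(y)-V(y)1_{\{z=-1\}}\Big)v_{y,z}.
\]
This defines a path system with two modes. Its fundamental matrix is
\[
G_t\big((y',z'),(y,z)\big)=\int F\,d\cG,\qquad
F(Y)=1_{\{Y_t=y'\}}\,R^{\Lambda,Y}_t(z',z)\exp\Big\{\frac1p\int_0^tU_{r(s)}(Y_s)ds\Big\},
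\]
where $\cG$ starts at $y$. Here $R^{\Lambda,Y}$ is the $2\times2$ fundamental matrix for the coefficient $\Lambda1_{\{Y_s=0\}}\Gamma-V(Y_s)\,\mathrm{diag}(0,1)$.

The entries of $R^{\Lambda,Y}_t$ lie in $[0,1]$. As $\Lambda\to\infty$, each stay at $0$ acts as the projection $\Pi=\frac12\mathbf1\mathbf1^{T}$. Moreover,
\[
\Pi\,\mathrm{diag}(1,e^{-S})\,\Pi=\tfrac12(1+e^{-S})\,\Pi .
\]
So each entry converges to a limit that is at most $\Theta_t$, and equals $\Theta_t/2$ if $Y_0=Y_t=0$. For fixed $\Lambda$, the norm $[F]$ is bounded uniformly in the path $r$.

Choose first $\Lambda$ large, and then the system on $\cY$ with $\mathrm{dist}(\cG,P)$ small. Put $o=(0,+)$. Conditioning on $r$ and using \eqref{time}, we obtain
\[
\E_1\big[G_t(o,o)^p;\,r(t)=1\big]>1
\]
with switching, while for each fixed mode all entries of $G_t$ have $p$th moment less than $\eta$.

The displayed quantity is supermultiplicative in $t$, so the exponent with switching is positive. The number of vertices does not depend on $\eta$. So, if $\eta$ was chosen small enough, $\E\|G_t\|^p<1$ for both fixed modes, and their exponents are negative. The proof is complete.
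\end{proof}

\begin{remark}
In Theorem \ref{destab} only the potential is switched. The number of Brownian motions depends on $p$, and the coefficients come from successive limits, so we give no bound on their size. By Theorem \ref{integer}, every integer moment exponent of the same equation is nonincreasing in $\omega$.
\end{remark}

\end{document}
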